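# A Complete Data Complexity Classification of Connected Linear Monadic Datalog Queries with Next-Time Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study connected monadic datalog queries whose body atoms may carry the LTL operators ○/○⁻ (next/previous moment). Artale, Gnatenko, Ryzhikov and Zakharyaschev showed that, for data complexity, a linear query of this kind is in AC⁰, in ACC⁰∖AC⁰, NC¹-complete or L-hard. They recognise the first three cases in ExpSpace. We first complete their classification by splitting the last case into L-complete and NL-complete queries. We then show that a correct case out of the five can be found in polynomial space. This is optimal: recognising AC⁰ is PSpace-complete, and so is recognising each of the other cases if ACC⁰ ≠ NC¹ ≠ L ≠ NL. Finally, we prove that the original four-way classification extends to connected non-linear queries, even with ◇/◇⁻ (sometime in the future/past) on unary atoms. There a correct case can be found in 3ExpTime.

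## 1 Introduction

A temporal datalog query runs over timestamped facts, and its rules refer to neighbouring moments through the operators ○ and ○⁻. The data complexity of a query limits the kind of engine that can evaluate it, so one would like to compute this complexity from the rules. Small changes to the rules can move it in either direction.

**Example 1.** Stations pass on an alert over two-way links that vary with time:

$$\mathit{Alert}(X)\leftarrow \mathit{Alarm}(X),\qquad \mathit{Alert}(X)\leftarrow \mathit{Link}(X,Y)\wedge \mathit{Link}(Y,X)\wedge \mathit{Alert}(Y).$$

This is undirected reachability, so it is L-complete. Now let stations remember the alert, by adding $\mathit{Alert}(X)\leftarrow\bigcirc^-\mathit{Alert}(X)$. The query becomes NL-complete, because two links available at consecutive moments simulate a directed arc. If we also add $\mathit{Alert}(X)\leftarrow\bigcirc\mathit{Alert}(X)$, the query is L-complete again. ⊣

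For plain monadic datalog, membership in AC⁰ amounts to boundedness. Deciding it is PSpace-complete for linear programs and 2ExpTime-complete in general [4, 3]. Propositional LTL queries are in AC⁰, in ACC⁰∖AC⁰ or NC¹-complete, and for linear Horn rules with ○ the case can be found in PSpace [9]. Effective classifications above AC⁰ are known for some atemporal languages, such as queries mediated by $\mathcal{EL}$ ontologies [11].

The closest work is that of Artale, Gnatenko, Ryzhikov and Zakharyaschev [1], who combine the two dimensions. They prove that every connected linear monadic query with ○/○⁻ is in AC⁰, in ACC⁰∖AC⁰, NC¹-complete, or L-hard and in NL. They recognise the last case in PSpace and the others in ExpSpace. All three queries of Example 1 fall into their last case. They also show that unrestricted use of ◇ makes such questions undecidable. They ask whether decidability survives without linearity, or with ◇ kept away from binary relations.

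We obtain the following results for connected monadic queries.

- Every linear query with ○/○⁻ is in AC⁰, in ACC⁰∖AC⁰, NC¹-complete, **L-complete or NL-complete**.
- For these queries a correct case can be computed in **polynomial space**. Recognising AC⁰ is PSpace-complete. So is recognising each of the other cases, provided that ACC⁰ ≠ NC¹ ≠ L ≠ NL.
- Every query with ○/○⁻, **linear or not**, and with ◇/◇⁻ on unary atoms only, is in AC⁰, in ACC⁰∖AC⁰, NC¹-complete or L-hard. A correct case can be computed in 3ExpTime. This answers the two questions above for connected queries.

To separate L from NL, we reduce a linear query to a constraint satisfaction problem (CSP) over a finite template, following the tree duality method of Feder and Vardi [7]. By a theorem of Kazda [8], this CSP is in L if the template has a Hagemann–Mitschke chain of polymorphisms. For CSPs, the lack of such a chain is known to imply NL-hardness [10].

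That hardness result does not suffice here, for two reasons. A CSP instance need not correspond to a temporal database, and our template is far too large to inspect in polynomial space. Our main step turns the lack of a chain into a *thin gadget* made of temporal data. The gadget proves NL-hardness directly, and its existence can be checked in polynomial space. Its shape recalls the "circular N" of Egri, Hell, Larose and Rafiey [5]. Below L, we adapt the vertical boundedness argument of [1] and the neighbourhood technique of [4]. We save an exponential by composing descriptions of pieces of timelines, instead of determinising an automaton.

Section 2 fixes notation, and Section 3 develops the tools. Section 4 classifies linear queries, Section 5 treats non-linear ones, and Section 6 lists open problems. Longer proofs are in the appendices.

## 2 Preliminaries

A *temporal database* $\mathcal D$ is a finite set of facts $R(\bar a,t)$, where $\bar a$ is a tuple of *objects* and $t\in\mathbb Z$. As in [1], it is given as a sequence of slices, so timestamps are in effect unary. A *point* is a pair $(a,t)$. All relations have positive arity; a nullary atom would act as a separate component of a rule body.

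A *monadic program* $\pi$ is a finite set of rules

$$P(X)\leftarrow \bigcirc^{k_1}R_1(\bar U_1)\wedge\dots\wedge\bigcirc^{k_s}R_s(\bar U_s),$$

where $k_i\in\mathbb Z$ and $X$ occurs in the body. For every $t\in\mathbb Z$, the rule derives its head at $t$ if each $R_i(\bar U_i)$ holds at $t+k_i$. Head predicates are *IDBs* and the others are *EDBs*. The program is *linear* if each body has at most one IDB atom. It is *connected* if, in each body, the graph linking variables that share an atom is connected. All programs below are monadic and connected. We write $n$ for the size of $\pi$, counting $\bigcirc^k$ as $|k|$ symbols.

Answering a *query* $(\pi,G)$ means deciding, given $\mathcal D$, one of its objects $a$ and a time $t$ in its range, whether $G(a,t)$ is derived. Circuit classes are DLOGTIME-uniform. Hardness for data complexity is under AC⁰ (constant-depth, Turing) reductions.

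We add to $\pi$ the rule $\mathit{Goal}(X)\leftarrow \mathit{Start}(X)\wedge G(X)$, with fresh predicates *Goal* and *Start*. A database is *accepted* if some *Goal* atom is derived, and *rejected* otherwise. Acceptance is AC⁰-equivalent to query answering, so we study acceptance.

We use two known theorems.

**Theorem 2** ([2, 14])**.** *Let $\eta\colon\Lambda^*\to M$ be a surjective morphism, with $\Lambda$ and the monoid $M$ finite. If no set $\eta(\Lambda^k)$ contains a non-trivial group, then computing $\eta$ is in AC⁰. Otherwise it is in ACC⁰∖AC⁰ if all groups in $M$ are solvable, and NC¹-complete if not.*

This is usually stated for regular languages. The form above follows by applying it to the languages $\eta^{-1}(x)$, $x\in M$.

A *chain* of a finite relational structure $\mathbb A$ is a sequence of homomorphisms $f_1,\dots,f_m\colon\mathbb A^3\to\mathbb A$ such that

$$f_1(x,y,y)=f_1(x,x,x),\quad f_j(x,x,y)=f_{j+1}(x,y,y)\ \ (j<m),\quad f_m(x,x,y)=f_m(y,y,y).\tag{1}$$

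**Theorem 3** ([8, Theorem 2.7])**.** *If $\mathbb A$ has a chain and a linear datalog program defines the unsolvable instances of $\mathrm{CSP}(\mathbb A)$, then $\mathrm{CSP}(\mathbb A)$ is in L.*

Kazda assumes that the $f_j$ are idempotent. He obtains a symmetric datalog program, which can be evaluated in L [6, 13]. To get idempotence from (1), retract to the core of $\mathbb A$. There the common diagonal $x\mapsto f_j(x,x,x)$ is an automorphism, and we compose with its inverse.

## 3 Tree Tools for Queries with ○

### 3.1 Networks and Trees

A *tile* $B(X_1,\dots,X_m)$ is the EDB part of a rule body, if this part is non-empty. By connectedness, it contains all variables of the body. Its *ports* are the pairs $(B,1),\dots,(B,m)$.

A *network* consists of finitely many objects, *hubs* and *plugs*. A plug $(a,t,h,p)$ connects the point $(a,t)$ to the hub $h$ at the port $p$. The *graph* of a network is the bipartite multigraph on objects and hubs with one edge for each plug.

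A *morphism* $N\to N'$ maps objects to objects and hubs to hubs, and assigns a time shift to each object. It must send plugs to plugs with the same port. So every object of a network has its own clock.

A *tiling* is a network in which every hub $h$ has exactly the plugs $(a_i,t,h,(B,i))$, $i\le m$, for some tile $B$, objects $a_i$ and time $t$. Such a hub stands for the facts saying that $B(\bar a)$ holds at $t$. A tiling is accepted if the database of all these facts is accepted. Conversely, $\mathcal D^\sharp$ is the tiling with one hub for each match of a tile in $\mathcal D$. It is computable in AC⁰.

A *tree* is a tiling whose graph is a tree. We identify trees that differ by a time shift, and we shift them as needed when gluing. A network is *positive* if some accepted tree maps to it, and *negative* otherwise. A morphism from a tree to a tiling shifts all objects equally. Hence positive tilings are accepted, and a tree is positive iff it is accepted.

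A *skeleton* of a tree is a connected subgraph $S$ of its graph such that:

- each component left after deleting $S$, called a *leg*, has at most $n$ hubs;
- no point of an object in $S$ has more than $6n^3$ plugs into hubs outside $S$.

A tree is *thin* if it has a skeleton of maximum degree at most 3 whose vertices of degree 3 lie on one path. It is a *caterpillar* if it has a skeleton that is a path between two objects, called the *spine*. A *comb* is a caterpillar in which each object off the spine has one plug, and no point has two plugs with the same port into hubs off the spine.

**Lemma 4.**

*(a) A database $\mathcal D$ is accepted iff $\mathcal D^\sharp$ is positive. If so, and $\pi$ is linear, then an accepted comb maps to $\mathcal D^\sharp$.*

*(b) An accepted tiling with no cycle through at most $n$ hubs is positive.*

*(c) If $\pi$ is linear, then an accepted caterpillar maps to every positive network.*

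A *context* is a tree with a marked point. A *branch* is a context whose marked object, the *root*, has a single plug, placed at the marked point. The hub of this plug is the *top hub*. We write $wv$ for the tree obtained by gluing the marked points of a context $w$ and a branch $v$.

Two branches are *equivalent*, $v\sim v'$, if $wv$ and $wv'$ agree on acceptance for every context $w$. Two contexts are *equivalent*, $w\sim w'$, if they agree on acceptance and so do $wv$ and $w'v$ for every branch $v$.

Cutting a tree at a plug gives a context and a branch. Replacing either by an equivalent one preserves acceptance, and therefore also the class of any larger context or branch around it. Attaching a second copy of a branch at the same point changes neither, since there are morphisms in both directions.

A *word* is a sequence $w=A_1\dots A_m$ of finite collections of branches. The tree $[w]$ has a *centre* object, with the branches of $A_i$ attached to it at time $i$.

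### 3.2 Summaries

View a tiling as a plain relational structure whose elements are all its points. The structure has a successor relation along each timeline, and an atom $R((a_1,t),\dots,(a_m,t))$ for each fact $R(\bar a,t)$.

Over such structures, $\pi$ becomes a plain program. Replace each variable $X$ by a successor path $X_{-n},\dots,X_n$, each atom $\bigcirc^kR(\bar U)$ by $R(\bar U_k)$, and the head $P(X)$ by $P(X_0)$. The new program is connected, has at most $r=n(2n+1)$ variables per rule, and is linear if $\pi$ is.

A *fragment* is a structure with a tuple of *boundary* elements. To *glue* two fragments that share only boundary elements, take their union and choose a new boundary among the old boundary elements. The *window* at $(a,t)$ is the tuple $(a,t-n),\dots,(a,t+n)$. We regard our pieces as fragments in the following way.

- A tree with marked points has the windows at these points as its boundary.
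- A branch is treated in the same way, but the timeline of its root is cut down to the window.
- A word $w$ of length $m$ is $[w]$ with the timeline of the centre cut down to $[-n,m+n]$. Its boundary consists of the windows at $0$ and $m$.

All these fragments are built by gluing, with $O(n)$ windows at a time, from *basic* fragments. The basic fragments are a hub with a window at each port, the empty word, the word with one empty letter, and the two infinite successor rays that complete a timeline.

**Lemma 5.** *Fragments have* summaries *with the following properties. A summary determines whether the fragment is accepted, and the summary of a gluing is determined by the summaries of the parts. For fragments with $O(n)$ windows, these operations and the summaries of basic fragments are computable within the following bounds.*

*(a) For any $\pi$, summaries have doubly exponential size and the computations take doubly exponential time.*

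*(b) For linear $\pi$, there is a second kind of summary. It has polynomial size for fragments of thin trees, and the computations take polynomial space.*

By (a), both relations $\sim$ have finitely many classes.

**Lemma 6.** *Let $\pi$ be linear. There is a nondeterministic polynomial-space procedure that outputs summaries of branches and of trees with at most two marked points. It can output the summary of each such piece of a thin tree. Another such procedure outputs exactly the summaries of the pairs of words $x,y$ for which $[xy]$ is a comb with the centre on its spine.*

### 3.3 Solutions

A *value* is a set of pairs $(p,\gamma)$, where $p$ is a port and $\gamma$ is a $\sim$-class of contexts. A *labelling* $\sigma$ of a network assigns a value to each hub.

A tree is *offered* to an object $a$ if it consists of a centre and finitely many branches of the following form. Choose a plug $(a,t,h,(B,i))$. Attach a new hub with tile $B$ to the centre at time $t$ by the port $(B,i)$. At every other port $p$ of $B$, attach a context whose class $\gamma$ satisfies $(p,\gamma)\in\sigma(h)$.

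The labelling *satisfies* $a$ if every tree offered to $a$ meets two conditions:

- it is rejected;
- for each plug $(a,t,h,p)$, marking the centre at time $t$ gives a context whose class $\gamma$ has $(p,\gamma)\in\sigma(h)$.

Satisfaction depends only on the *star* of $a$, which is the set of triples $(t,p,\sigma(h))$ over all plugs $(a,t,h,p)$. It is preserved under time shifts and under passing to a subset of the star. A *solution* is a labelling that satisfies all objects.

**Lemma 7.** *A network is negative iff it has a solution.*

*Proof.* Suppose $N$ has a solution and a tree $T$ maps to $N$. The solution pulls back to a solution of $T$. Root $T$ at an object. By induction from the leaves, the subtree below each object is offered to that object. So $T$ is rejected.

Conversely, let $N$ be negative. Put $(p,\gamma)$ into $\sigma(h)$ if, for some plug $(a,t,h,p)$, some context of class $\gamma$ maps to $N$ with its marked point going to $(a,t)$. Take a tree offered to an object $a$, and replace its attached contexts by such witnesses. The resulting tree maps to $N$, with the centre going to $a$. So it meets both conditions, and hence so does the offered tree. ∎

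## 4 Classification of Connected Linear Queries with ○

**Theorem 8.** *Consider connected linear monadic queries with ○/○⁻.*

*(i) Every such query is in AC⁰, or in ACC⁰∖AC⁰, or NC¹-complete, or L-complete, or NL-complete.*

*(ii) Given a query, a case that applies to it can be computed in polynomial space.*

*(iii) Deciding membership in AC⁰ is PSpace-complete. If ACC⁰ ≠ NC¹ ≠ L ≠ NL, then the five cases are disjoint and deciding each of them is PSpace-complete.*

We begin with the witnesses of hardness. A *gadget* $g=(u,c,d,v)$ consists of:

- two branches $u$ and $v$;
- a tree $c$ with two marked points, the *entry* and the *exit*;
- a tree $d$ with two marked points, the *tail* and the *head*. They lie on distinct objects. Each of these objects has a single plug, placed at the marked point, and both plugs go into one *main hub*.

As a fragment, $d$ has these two timelines cut down to their windows.

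Let $\mathcal G$ be a digraph with distinguished vertices $\mathsf s$ and $\mathsf t$. The network $g[\mathcal G]$ has a copy $c_x$ of $c$ for each vertex $x$. For each arc $x\to y$ it has a copy of $d$, whose tail is glued to the exit of $c_x$ and whose head is glued to the entry of $c_y$. Finally, $u$ is attached at the entry of $c_{\mathsf s}$, and $v$ at the exit of $c_{\mathsf t}$.

Digraph homomorphisms that preserve $\mathsf s$ and $\mathsf t$ induce morphisms of these networks. Call $\mathcal G$ *layered* if its vertices are arranged in layers and every arc leads from one layer to the next. In that case, shifting each copy by an amount linear in its layer makes $g[\mathcal G]$ a tiling. Its database is computable from $\mathcal G$ in AC⁰.

We need three families of digraphs. The first, $P_k$, is a directed path with $k$ arcs from $\mathsf s$ to $\mathsf t$, so that $g[P_k]=uc(dc)^kv$. The second, $Z_k$, is obtained from

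$$\mathsf s\to \mathsf s_1\to \mathsf s_2,\qquad \mathsf t_2\to \mathsf t_1\to \mathsf t,\qquad \mathsf t_1\to \mathsf s_1$$

by subdividing each arc into $k$ arcs. The third, $Y_k$, is the part of $Z_k$ that comes from the arcs $\mathsf s\to\mathsf s_1$ and $\mathsf t_1\to\mathsf t$.

Suppose $g[P_k]$ is accepted for all $k\ge2$. We call $g$ an *L-gadget* if $g[Y_k]$ is negative for all $k\ge2$. We call it an *NL-gadget* if $g[Z_k]$ is negative for all $k\ge2$. A gadget is *thin* if all the trees $g[Z_k]$ are thin.

The next two lemmas are stated without linearity, for use in Section 5.

**Lemma 9.** *If there is an L-gadget, then acceptance is L-hard. If there is an NL-gadget, then it is NL-hard.*

Call a linear program *vertically bounded* if, for some $k$, every accepted comb has an accepted subtree of diameter at most $k$. For a non-linear program, require this of every accepted tree. This is a variant of the notion in [1].

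**Lemma 10.** *If $\pi$ is not vertically bounded, then there is an L-gadget. If $\pi$ is also linear, then there is a thin one.*

*Proof.* There are minimal accepted trees of arbitrarily large diameter. In the linear case they can be chosen to be combs, since subtrees of combs are combs. Take such a tree $T$ and a long path in it, using the spine in the linear case. Let $h_1,h_2,\dots$ be the inner hubs of this path. Cutting the plug just before $h_i$ gives $T=w_iv_i$. Choose $i<j$ with $w_i\sim w_j$ and $v_i\sim v_j$.

Let $c$ be the part of $T$ strictly between $h_i$ and $h_j$. Let $d$ be $h_i$ together with its subtrees off the path. Then $w_j=w_idc$ and $v_i=dcv_j$. So $w_i(dc)^k\sim w_i$ and $(dc)^kv_j\sim v_j$ for all $k$.

For $g=(w_id,c,d,v_j)$, all the trees $g[P_k]$ are therefore accepted. One component of $g[Y_k]$ is $w_i(dc)^{k+1}$, and the other is contained in $(dc)^{k+1}v_j$. Both are rejected, because $w_i$ and $v_j$ are rejected by minimality. If $T$ is a comb, then $g$ is thin. ∎

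For the rest of this section, $\pi$ is linear. Each port gives a branch with a single hub. Let the alphabet $\Lambda$ consist of all sets of these branches.

A *frame* is a pair of words $(x,y)$, not necessarily over $\Lambda$, such that $[xy]$ is a comb with the centre on its spine. For $w,w'\in\Lambda^*$, write $w\approx w'$ if $[xwy]$ and $[xw'y]$ agree on acceptance for every frame $(x,y)$. This is a congruence, and it has finite index by Lemma 5. Let $\eta\colon\Lambda^*\to M$ be the quotient morphism.

For an object $a$ of $\mathcal D^\sharp$, let $w_a\in\Lambda^*$ be the word that lists, at each time $t$, the ports of the plugs at $(a,t)$.

**Lemma 11.** *If $\pi$ is vertically bounded, then acceptance is AC⁰-equivalent to computing $\eta$.*

*Proof.* Finitely many frames separate all the $\approx$-classes. For each of them, the database of $[xwy]$ is computable from $w$ in AC⁰. So computing $\eta$ reduces to acceptance.

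Conversely, $\mathcal D$ is accepted iff an accepted comb with a spine of length at most $k$ maps to $\mathcal D^\sharp$. We try in parallel the polynomially many possible images of the spine. For each image, unfold it into a path, put a fresh object on every unused port of its hubs, and give each spine copy of an object $a$ the branches of $w_a$. The resulting comb maps to $\mathcal D^\sharp$, and every comb with this spine image maps to it. So it is enough to test this comb.

On each spine object, the at most two spine plugs cut $w_a$ into at most two marked letters and three factors. Replacing a factor by an $\approx$-equivalent word preserves acceptance. So acceptance depends only on the ports along the spine, the temporal order of the spine plugs on each object, the marked letters, and the $\eta$-images of the factors. This information ranges over a finite set. ∎

To separate L from NL, we turn Lemma 7 into a CSP over a finite template. An *$\ell$-shape* is a non-empty sequence of at most $\ell$ pairs $(t_i,p_i)$, where $0\le t_i\le\ell$ and $p_i$ is a port. The domain of the structure $\mathbb A_\ell$ is the set of values. For each $\ell$-shape, $\mathbb A_\ell$ has a relation consisting of the tuples $\bar z$ for which an object with the star $\{(t_i,p_i,z_i)\}_i$ is satisfied.

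An instance of $\mathrm{CSP}(\mathbb A_\ell)$ is thus a network, with a hub for each variable and an object for each constraint. The two notions of solution coincide.

**Lemma 12.** *For some $\ell$, rejection reduces to $\mathrm{CSP}(\mathbb A_\ell)$ in logarithmic space. For every $\ell$, the unsolvable instances of $\mathrm{CSP}(\mathbb A_\ell)$ are definable in linear datalog.*

The following lemma is the main step. If there is no chain, then the instance expressing (1) is unsolvable, so an accepted caterpillar maps to it. We insert copies of $Z_k$ into this caterpillar, one after another. After the last insertion the tree has a solution, so some insertion must destroy acceptance. That insertion yields the gadget.

**Lemma 13.** *If there is no thin NL-gadget, then every $\mathbb A_\ell$ has a chain.*

Part (i) of Theorem 8 now follows. By Lemma 12, acceptance is in NL, so it is NL-complete if there is an NL-gadget. If there is no thin NL-gadget, then acceptance is in L by Lemmas 12 and 13 and Theorem 3. It is then L-complete if there is an L-gadget. If there is no thin L-gadget either, then Lemmas 10 and 11 and Theorem 2 give one of the first three cases.

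The next lemma makes this case distinction effective, which proves part (ii).

**Lemma 14.** *There is a polynomial-space test that succeeds whenever there is a thin NL-gadget, and only if there is an NL-gadget. The same holds for L-gadgets. The conditions of Theorem 2 on $\eta$ are decidable in polynomial space.*

It remains to prove the lower bounds in part (iii).

**Lemma 15.** *Given an NFA $\mathcal N$, one can construct in polynomial time a connected linear query that is in AC⁰ if $\mathcal N$ is universal, and NL-complete otherwise.*

*Proof.* We may assume that every state of $\mathcal N$ has an outgoing transition. Treat the letters $e$ of $\mathcal N$ as unary EDBs. Take the rules

$$G(X)\leftarrow P_q(X),\qquad P_q(X)\leftarrow e(X)\wedge\bigcirc P_{q'}(X),\qquad P_q(X)\leftarrow \mathit{End}(X)\tag{2}$$

for all initial states $q$, all transitions $(q,e,q')$ and all final states $q$, respectively. For all letters $e$, add

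$$G(X)\leftarrow U(X),\qquad U(X)\leftarrow e(X)\wedge\bigcirc U(X),\qquad U(X)\leftarrow \mathit{End}(X)\wedge V(X),$$
$$V(X)\leftarrow R(X,Y)\wedge V(Y),\qquad V(X)\leftarrow A(X).$$

If $\mathcal N$ is universal, then $G$ says that some letter holds at each moment until *End* holds. This is a first-order property. Otherwise, fix a word rejected by $\mathcal N$ and write it on the timeline of $\mathsf s$, followed by *End*. At the time of *End*, store a digraph in $R$ and assert $A(\mathsf t)$. Then $G(\mathsf s)$ holds at the start of the word iff $\mathsf t$ is reachable from $\mathsf s$. ∎

NFA universality is PSpace-complete [12], and NL-hard problems are not in AC⁰. This gives the lower bounds for the first and last cases. For each of the other three cases, fix a query in that case over a disjoint signature, with goal $G'$. Add its rules and the rule $G(X)\leftarrow G'(X)$. The result is AC⁰-equivalent to the fixed query if $\mathcal N$ is universal, and NL-complete otherwise.

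Such fixed queries exist. Example 1 gives an L-complete one. For the other two, take the rules (2) for a complete DFA for parity or for the word problem of $S_5$. Add $P_q(X)\leftarrow e(X)\wedge e'(X)$ for all states $q$ and letters $e\ne e'$, as in [1]. The resulting query is AC⁰-equivalent to the language of the DFA. This completes the proof of Theorem 8.

## 5 Decidability for Connected Non-Linear Queries

We now allow any number of IDB atoms in a body. We also allow ◇ and ◇⁻ (at some strictly later or earlier moment) in front of unary atoms.

**Theorem 16.** *Every connected monadic query with ○/○⁻, in which ◇/◇⁻ are applied to unary atoms only, is in AC⁰, or in ACC⁰∖AC⁰, or NC¹-complete, or L-hard. A case that applies can be computed in 3ExpTime.*

*Proof.* First name each temporalised unary atom by a fresh IDB, working from the inside out. For instance, $\Diamond A(X)$ is named by $P$, with the rules $P(X)\leftarrow\bigcirc A(X)$ and $P(X)\leftarrow\bigcirc P(X)$. This removes ◇/◇⁻ in polynomial time and preserves connectedness. If the result is linear, Theorem 8 applies, so assume it is not.

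If there is an L-gadget, the query is L-hard by Lemma 9. Otherwise it is vertically bounded by Lemma 10, with some bound $k$. Fix a representative of each $\sim$-class of branches, and let $\Lambda$ now consist of all sets of representatives. Define $\approx$ and $\eta$ as before, but with all pairs of words as frames. Computing $\eta$ reduces to acceptance as in Lemma 11.

For the converse reduction, define a context $U_j(a,t)$ for each point of $\mathcal D^\sharp$ within its time range. The context $U_0(a,t)$ is a single object. The context $U_{j+1}(a,t)$ has a centre marked at $t$. For each plug $(a,t',h,p)$, the centre carries a copy of $h$ at time $t'$. Every other port of this copy, occupied in $\mathcal D^\sharp$ by some object $b$, carries $U_j(b,t')$.

All these trees map to $\mathcal D^\sharp$, and every tree of diameter at most $k$ that maps to $\mathcal D^\sharp$ maps to some $U_k(a,t)$. So $\mathcal D$ is accepted iff some $U_k(a,t)$ is.

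The classes of the contexts $U_j$ determine the classes of the branches at the centre of $U_{j+1}(a,t)$. Replace these branches by their representatives and drop repetitions. This gives a word $w'Aw''\in\Lambda^*$, where $A$ is the letter at time $t$. Attaching a branch $v$ at the marked point gives $[w'(A\cup\{v\})w'']$. Hence $\eta(w')$, $A$ and $\eta(w'')$ determine the class of $U_{j+1}(a,t)$. So $k$ rounds of parallel queries to $\eta$ decide acceptance, and Theorem 2 gives the classification.

By Lemma 5(a), there are at most triply exponentially many summaries. Closing the basic ones under the constructions of Section 3.2 gives the summaries of all branches, marked trees, letters and words. We test each quadruple for being an L-gadget by iterating the summary of $(dc)^jd$ until it repeats. Every word is interchangeable in all frames with a word over $\Lambda$. So the summaries of words also give $M$ and the set $\eta(\Lambda)$. The conditions of Theorem 2 are then checked in time polynomial in $|M|$, by the reachability and derived series computations in the proof of Lemma 14. ∎

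## 6 Conclusions and Future Work

Connected linear monadic queries with ○/○⁻ fall into five complexity cases. A correct case can be found in polynomial space, which is the cost of deciding boundedness without time. Several questions remain open.

1. We do not claim that the 3ExpTime bound of Theorem 16 is optimal. What is the exact complexity?
2. We have not split the L-hard case for non-linear queries. Is each such query complete for L, NL or P? Our argument needs linearity for Lemma 4(c), on which Lemmas 12 and 13 rest.
3. Disconnected rules and nullary relations let unrelated objects communicate through a shared timestamp, and our methods do not cover them. Is membership in AC⁰ decidable for such queries?

## A Proofs for Section 3

### Proof of Lemma 4

If $\mathcal D^\sharp$ is positive, then it is accepted. Its facts belong to $\mathcal D$, so $\mathcal D$ is accepted too.

For the remaining claims, take a derivation tree of a *Goal* atom. To each rule application we assign a tree $U$ that maps to the given tiling and to which the match of the body lifts.

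- If the body has no EDB atoms, then $U$ is a single object.
- Otherwise, for (a), $U$ is a single hub with distinct objects. It maps to the hub of $\mathcal D^\sharp$ given by the match.
- For (b), choose for each EDB atom of the body a hub that supplies the matched fact. These hubs and their objects form a connected tiling $U$ with at most $n$ hubs. By assumption, $U$ is a tree.

Take disjoint copies of these trees. Identify the head object of each application with the object of the premise that it proves. The result is a tree that maps to the given tiling, and the derivation lifts to it. So the tiling is positive.

Now let $\pi$ be linear, and choose a derivation in which no atom repeats. The trees $U$ are then glued in a row. Let the spine be the concatenation of their paths from the head object to the premise object. Each leg lies in a single $U$, so it has at most $n$ hubs.

Each point is the head point of at most $n$ applications, and the hubs of an application lie within $2n$ moments of its head. A spine object belongs to at most one application of which it is not the head object. So each point of a spine object has at most $n(n(4n+1)+1)\le6n^3$ plugs, and the tree is a caterpillar.

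In case (a), each object off the spine has one plug, and deleting repeated branches gives a comb. For (c), apply the construction for (b) to an accepted tree that maps to the network. ∎

### Proof of Lemma 5

Both kinds of summary record which boundary positions hold equal elements.

**(a)** The *forbidden patterns* are $\{\mathit{Goal}(X)\}$ and, for each rule, the set of its body atoms together with its negated head. A *colouring* of a fragment is an interpretation of the IDBs. A fragment is rejected iff some colouring has no match of a forbidden pattern.

The *trace* of a colouring records the colours of the boundary elements. It also records all pairs $(q,f)$, where $q$ is a subset of a forbidden pattern and $f$ is a partial map from its variables to the boundary that extends to a match of $q$. A trace has exponential size. The summary is the set of traces of all colourings.

A colouring of a gluing is a pair of colourings that agree on the shared elements. A match in it splits into two matches whose common variables go to shared elements. So the traces of a gluing can be computed from pairs of traces.

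The finite basic fragments are handled by enumeration. For a ray, the trace of a colouring depends only on its prefix of length $r+2n+1$ and on its set of factors of length $r$. Which combinations occur is a reachability question in the exponentially large graph of overlapping factors.

**(b)** Consider the digraph whose vertices are $\top$, $\bot$ and the IDB atoms over the fragment. Each rule instance whose EDB atoms hold gives an arc from its IDB premise, or from $\top$ if it has none, to its head. Each *Goal* atom has an arc to $\bot$. The fragment is accepted iff $\top$ reaches $\bot$.

The *ball* is the substructure induced by the elements within Gaifman distance $r$ of the boundary. The summary consists of the ball and of the reachability relation restricted to $\top$, $\bot$ and the IDB atoms over the ball.

In a gluing, call a rule instance *mixed* if its EDB atoms do not all lie in one part. By connectedness, a mixed instance lies in the union of the two balls. A path can change from one part to the other only at a shared atom or through a mixed instance. So, over the two balls, reachability is the transitive closure of the two recorded relations and the mixed instances. The new ball lies in the union of the old ones. All of this is computable in polynomial space.

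For a ray, compute the summaries of longer and longer successor paths, with the boundary at one end. From length $r+2n+1$ on, the ball is fixed, and the relation only grows. Each summary determines the next, so the sequence stabilises after polynomially many steps. Derivations are finite, so the limit is the summary of the ray.

Finally, consider a fragment of a thin tree. The ball around a window involves $O(r^2)$ skeleton vertices and $O(r)$ moments. Each of these vertices carries polynomially many legs at these moments, and each leg has at most $n$ hubs. So the ball has polynomial size. ∎

### Proof of Lemma 6

The procedure builds the piece from the leaves towards a marked point, storing only summaries. It aborts if it exceeds a fixed polynomial space bound. A second marked point is handled by keeping its window in the boundary.

At a hub, the procedure first builds the contexts below it. At an object, it first builds the at most three branches below it that meet the skeleton. It then guesses the timeline from left to right, building and attaching the other branches one at a time. It completes the timeline with the two rays.

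We always start with the parts that contain skeleton vertices of degree 3. Since these vertices lie on one path, the skeleton requires only a constant number of stored summaries. Work inside a leg requires $O(n^2)$ more. By Lemma 5(b), all of them have polynomial size.

For combs, we restrict the choices. The centre receives at most two branches that continue the spine, and each further spine object receives at most one. All other branches are single hubs, with no port repeated at a point. All other objects have a single plug. ∎

## B Proofs for Section 4

### Proof of Lemma 9

We reduce from reachability in a layered digraph $\mathcal G$ with at least three layers, where $\mathsf s$ is in the first layer and $\mathsf t$ in the last. This problem is NL-complete. It is L-complete when all out-degrees are at most one. For both facts, take configuration graphs with a step counter.

Let $g$ be an L-gadget, and let all out-degrees be at most one. If $\mathsf s$ reaches $\mathsf t$, then $g[\mathcal G]$ contains some $g[P_k]$ and is accepted. Otherwise $\mathcal G$ is a forest with $\mathsf s$ and $\mathsf t$ in different components, so it maps to some $Y_k$. Then $g[\mathcal G]$ is negative and acyclic, and it is rejected by Lemma 4(b).

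Now let $g$ be an NL-gadget. For each $k\ge2$, Lemma 7 gives a solution of $g[Z_k]$. Colour each vertex $x$ of $Z_k$ by the following data:

- the labelling of $c_x$;
- the set of values of the main hubs on the arcs into $x$, and the corresponding set for the arcs out of $x$;
- whether $x$ is $\mathsf s$, is $\mathsf t$, or is neither.

The number of colours is bounded by some $C$ that does not depend on $k$. Identify vertices of the same colour and keep all arcs. This gives a multi-digraph $H$ with at most $C$ vertices. The labelling passes to $g[H]$ without changing any star, so $g[H]$ is negative.

Fix $k>n$ such that $E^k=E^{2k}$ for every binary relation $E$ on at most $C$ elements. Let $E$ be the arc relation of the corresponding $H$, and put $F=E^k$. Since $F=F^2$ and $H$ is finite, $F$ is transitive, and every pair in $F$ factors through a vertex with an $F$-loop. Applying this to $\mathsf s_1F\mathsf s_2$ and $\mathsf t_2F\mathsf t_1$ gives vertices $e_1$ and $e_0$ with $F$-loops such that $\mathsf s_1Fe_1$ and $e_0F\mathsf t_1$. By transitivity,

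$$\mathsf s\,F\,e_1,\qquad e_0\,F\,e_1,\qquad e_0\,F\,\mathsf t.$$

Given $\mathcal G$, subdivide each arc into $k$ arcs to obtain $\mathcal G'$. If $\mathsf s$ reaches $\mathsf t$, then $g[\mathcal G']$ is accepted as before. Otherwise, map $\mathsf s$ and $\mathsf t$ to their namesakes in $H$. Map the other vertices of $\mathcal G$ that are reachable from $\mathsf s$ to $e_1$, and the rest to $e_0$. Every arc of $\mathcal G$ goes to a pair in $F$, so the map extends to a homomorphism $\mathcal G'\to H$. Thus $g[\mathcal G']$ is negative. Each of its cycles passes through at least $k>n$ hubs, so it is rejected by Lemma 4(b). ∎

### Proof of Lemma 12

**The reduction.** Given $\mathcal D$, we build a network $J$. It contains the hubs of $\mathcal D^\sharp$, which we call *old*. Consider any two plugs $(a,t,h,p)$ and $(a,t',h',p')$ of the same object of $\mathcal D^\sharp$, possibly equal. For each such pair, add a fresh copy of $[w_a]$. Plug its centre into $h$ at time $t$ and port $p$, and into $h'$ at time $t'$ and port $p'$.

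The network $J$ maps to $\mathcal D^\sharp$. Conversely, every accepted comb that maps to $\mathcal D^\sharp$ also maps to $J$. Indeed, send its spine hubs to the old hubs. Each object on the spine or next to a spine hub has at most two plugs into spine hubs, so it can be sent to the centre of a suitable copy. The remaining hubs and objects go to the branches of these copies. By Lemma 4(a), $\mathcal D$ is accepted iff $J$ is positive.

In each copy, the times $t,t'$ cut $w_a$ into at most two marked letters and three factors. Replace each factor by a fixed word over $\Lambda$ with the same summary in the sense of Lemma 5(a). Keep the plugs into old hubs at the marked letters. Call the result $J'$. It is computable in logarithmic space, because a finite automaton computes the summary of a factor. For some $\ell$ that depends only on $\pi$, it is an instance of $\mathrm{CSP}(\mathbb A_\ell)$ once the clocks are shifted.

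We claim that $J'$ is positive iff $J$ is. Suppose an accepted tree $T$ maps to $J$. Replace each connected component of the preimage of a copy of $[w_a]$ by a full copy of $[w_a]$. This gives a tree $T'$ with $T\to T'\to J$, so $T'$ is accepted. In $T'$, each of these copies meets the rest of the tree only at its marked points. So replacing the factors, one at a time, preserves acceptance. The resulting tree maps to $J'$. The converse is symmetric. By Lemma 7, $\mathcal D$ is rejected iff $J'$ is solvable.

**The linear program.** Regard each pair $(p,\gamma)$ as a unary IDB on hubs. Fix an $\ell$-shape and a tree that can be offered to an object of this shape. The conditions for satisfaction are then datalog rules:

- the body consists of the constraint atom and the atoms $(p,\gamma)(h)$ that make the tree offered;
- the head is an atom $(p,\gamma)(h)$ required by the second condition, or the goal if the tree is accepted.

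Finitely many rules suffice, since we may use one context from each class and omit repeated branches. This program derives its goal exactly on the unsolvable instances.

By Lemmas 7 and 4(c), an accepted caterpillar maps to every unsolvable instance. Root it at an end of the spine. The induction in the proof of Lemma 7 gives a derivation of the goal with at most one rule application for each object of the caterpillar. In each application, all IDB premises except at most one come from legs, so they have derivations of depth at most $n+1$.

Now take all rules obtained by unfolding all IDB premises of a rule, except at most one, into derivations of depth at most $n+1$. They form a finite linear program that derives the goal on the same instances. ∎

### Proof of Lemma 13

Suppose that there is no thin NL-gadget and that $\mathbb A_\ell$ has no chain. Fix $m$ sufficiently large in terms of $n$ and the numbers of values and $\sim$-classes.

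**Step 1: the instance expressing (1).** For each $j\in[1,m]$, take a copy of $\mathbb A_\ell^3$, viewed as an instance with hubs $(j,x,y,z)$. Its objects have *level* $j$. Identify hubs as prescribed by (1):

$$(1,x,y,y)=(1,x,x,x),\qquad (j,x,x,y)=(j+1,x,y,y),\qquad (m,x,x,y)=(m,y,y,y).$$

A solution of the resulting network $I$ would be a chain. So $I$ is positive, and by Lemma 4(c) an accepted caterpillar $T$ maps to it.

For each value $x$, the tuples $(j,x,x,x)$, $(1,x,y,y)$ and $(m,y,y,x)$, over all $j$ and $y$, form one hub. We call it *diagonal*. Every other hub is a single tuple or a pair $\{(j,x,x,y),(j+1,x,y,y)\}$ with $x\ne y$. The *level* of such a hub is the least first coordinate of its tuples. Along an edge that avoids diagonal hubs, the level changes by at most one.

For $0\le i\le m+1$, define a labelling $\sigma_i$. It gives the value $x$ to the diagonal hub of $x$. On the other hubs,

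$$\sigma_i(j,x,y,z)=\begin{cases}z&\text{if } j<i,\\ y&\text{if } j=i,\\ x&\text{if } j>i.\end{cases}$$

This agrees on identified pairs. Put $\alpha=\sigma_{m+1}$ and $\beta=\sigma_0$. A labelling satisfies all objects of level $j$ if it acts as a projection on the $j$-th copy of $\mathbb A_\ell^3$. Hence:

- every $\sigma_i$ satisfies all objects of levels $2,\dots,m-1$;
- $\beta$ also satisfies those of level $1$;
- $\alpha$ also satisfies those of level $m$.

Pull back the levels, the diagonal hubs and the labellings to $T$.

**Step 2: blocks and passes.** Deleting the diagonal hubs splits $T$ into *blocks*. All our labellings agree on diagonal hubs, so different blocks can be labelled independently.

A block that misses the spine lies in a leg, so it cannot contain both level $1$ and level $m$. Label it by whichever of $\alpha$ and $\beta$ satisfies all its objects. All copies made below inherit these labels and the values of the diagonal hubs.

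Every other block meets the spine in a path $Q$. Each vertex of the block is joined to $Q$, inside the block, by a path of length at most $\rho=2n+1$. Call a vertex of $Q$ *low* if its level is at most $1+\rho$, and *high* if its level is at least $m-\rho$. Then objects of level $1$ lie at or hang from low vertices, and objects of level $m$ lie at or hang from high vertices.

A *pass* is a subpath of $Q$ between a low and a high vertex with no low or high vertex inside. We orient it from low to high. Distinct passes have disjoint interiors. The objects of the block that lie in or hang from the interior of a pass have levels in $[2,m-1]$.

**Step 3: modifying the passes.** We process the passes one at a time. We maintain an accepted tree $T'$, initially $T$, whose skeleton consists of a spine and of disjoint paths attached to distinct spine objects. The unprocessed passes remain unchanged on its spine.

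Inside the next pass, choose in order hubs $h_1,h_2,\dots$ whose levels increase by at least 3 at each step. Their number grows with $m$. Let $v_i$ be the branch of $T'$ with top hub $h_i$ whose root is the predecessor of $h_i$ on the pass. Let $p_i$ be the port of the root. Since $m$ is large, there are $i<j$ with

$$v_i\sim v_j,\qquad p_i=p_j,\qquad \alpha(h_i)=\alpha(h_j),\qquad \beta(h_i)=\beta(h_j).\tag{3}$$

Because of the gap between their levels, one of the labellings of Step 1, call it $\tau$, satisfies

$$\tau(h_i)=\alpha(h_i),\qquad \tau(h_j)=\beta(h_j).\tag{4}$$

Define a gadget $g=(u,c,d,v)$ as follows:

- $u$ is the branch of $T'$ with top hub $h_i$ whose root is the successor of $h_i$;
- $c$ is the part of $T'$ strictly between $h_i$ and $h_j$;
- $d$ is $h_i$ with its legs, its predecessor giving the tail and its successor the head;
- $v=v_j$.

Then $T'=ucv$ and $dcv=v_i\sim v$. So every $g[P_k]$ is accepted.

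The tree $g[Z_k]$ has a skeleton of the required form. Its spine runs through $u$, along the undirected path from $\mathsf s$ to $\mathsf t$, and through $v$. There are two new attached paths, which lead to $\mathsf s_2$ and $\mathsf t_2$. The legs, and their numbers at each point, are inherited from $T$. Thus $g$ is thin.

By assumption, $g$ is not an NL-gadget, so $g[Z_k]$ is accepted for some $k\ge2$. Replace $T'$ by this tree. The other passes lie in $u$ or $v$ and are unaffected.

**Step 4: the final tree has a solution.** Consider a block that meets the spine, and remove from it the piece $c$ chosen in each of its passes. No remaining component contains both a low and a high vertex. Label the components that contain a high vertex by $\alpha$, and the others by $\beta$. This satisfies all their objects. In each pass, $h_i$ receives its $\beta$-value and $h_j$ receives its $\alpha$-value.

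It remains to label the copies of $c$ and $d$ inserted in each pass. Choose an inner vertex $z$ of the subdivided arc $\mathsf t_1\to\mathsf s_1$. Removing $z$ splits $Z_k$ into two sides. The side of $\mathsf s$ contains the arc out of $z$, and the side of $\mathsf t$ contains the arc into $z$. Label the copies on the side of $\mathsf s$ by $\beta$, those on the side of $\mathsf t$ by $\alpha$, and $c_z$ by $\tau$.

Consider a copy of $c$ other than $c_z$. The hubs attached at its entry and exit are labelled by the same labelling as the copy itself. Those at the entry are copies of $h_i$. Those at the exit are copies of $h_i$ or $h_j$, and by (3) they have the port and the value of $h_j$. So the star of each object of the block in this copy is contained in the star of its original in $T$, under $\alpha$ or $\beta$.

For $c_z$, the hub at the entry has the value $\alpha(h_i)=\tau(h_i)$. The hub at the exit has the value $\beta(h_i)=\tau(h_j)$, by (3) and (4). So the objects of the block in $c_z$ have the stars of their originals under $\tau$. The objects of the block in the legs of a copy of $d$ have the stars of their originals under $\alpha$ or $\beta$.

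All these originals have levels in $[2,m-1]$, so all these objects are satisfied. The final tree is therefore accepted and has a solution, which contradicts Lemma 7. ∎

### Proof of Lemma 14

**Gadgets.** Guess summaries of $u$, $c$, $d$ and $v$ by Lemma 6. The tilings $g[P_k]$, $g[Y_k]$ and $g[Z_k]$ are glued from these pieces and at most five copies of $(dc)^{k-1}d$, with a constant number of gluings.

Compute the summaries of $(dc)^{k-1}d$ for $k=2,3,\dots$ by a deterministic iteration, and test the gadget conditions for each $k$. Abort if a summary exceeds the polynomial bound of Lemma 5(b). This does not happen for a thin gadget. The iteration runs over strings of polynomial length, so it repeats after exponentially many steps. It is enough to check that many values of $k$. By Savitch's theorem, the whole test can be run in deterministic polynomial space.

**The monoid.** Letters of $\Lambda$ and summaries of words over $\Lambda$ have polynomial size. We can decide in polynomial space whether a string arises as a summary by appending letters one at a time. By Lemma 6, we can also decide whether some frame separates two summaries.

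Name each element of $M$ by the least such string in its $\approx$-class. Then $|M|$ and $|\Lambda|$ are at most exponential in $n$. The set of names, the multiplication table and $\eta$ on letters are all computable in polynomial space. So it suffices to check the conditions of Theorem 2 in space polylogarithmic in $|M|+|\Lambda|$.

For an idempotent $e$, let $H_e$ be the group of units of $eMe$. Every group in $M$ is contained in some $H_e$. Some set $\eta(\Lambda^k)$ contains a non-trivial group iff some such set contains both an idempotent $e$ and an element $x\in H_e\setminus\{e\}$. Indeed, if $x$ has order $q$, then all the products $x^ie^{q-i}$ lie in $\eta(\Lambda^{kq})$. This is a reachability question in $M\times M$.

The group $H_e$ is solvable iff its $\lceil\log_2|M|\rceil$-th derived subgroup is trivial. Given a membership test for one derived subgroup, membership in the next is a reachability question, whose steps are multiplications by commutators. Applying Savitch's algorithm at each level of this recursion uses space $O(\log^3|M|)$. ∎
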